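\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\AO}{AO}
\DeclareMathOperator{\Reg}{Reg}

\title{Declare, Then Draw:\\ Efficient Causal Strategic Regression for Arbitrary Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A published linear rule changes both the features and the outcomes of the agents it scores, so its prediction risk is a non-convex quartic. We study this risk for arbitrary populations with quadratic effort costs, in which agents have different abilities and may alter hidden causal features. We first show that approaching the risk of the best linear rule is NP-hard, even if the decision-maker may post any nonlinear rule. We then show that one message from the agent removes the hardness. Each agent declares how they would respond, and only then is a linear rule drawn from a public lottery. Our main theorem turns every point of a semidefinite relaxation of the problem into a truthful mechanism of this kind, with no rounding loss for any agent. As a result, a single round of data and polynomial time suffice to match the entire tradeoff between risk and agent outcomes that linear rules can attain. Against an adversarial sequence of $T$ agents with $d$ visible features, we obtain regret $O(d^{3/2}\sqrt{T\log T})$ in polynomial time and prove a lower bound of $\Omega(d\sqrt T)$.
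\end{abstract}

\section{Introduction}

Suppose a lender publishes the formula it uses to score applicants. Some applicants will pay down their debts, and will become better borrowers. Some will move balances between accounts, and will not. Others lack the time or money to do either. Which formula should the lender publish if it wants accurate scores, better borrowers, or some of each?

Shavit, Edelman, and Axelrod \cite{sea} made this question precise for linear rules and quadratic effort costs. They showed that a few trial deployments suffice to learn the rule that most improves agents' outcomes. Accuracy proved harder. An agent's effort is linear in the rule, the agent's score is therefore quadratic, and the squared error is quartic. They minimized this quartic when all strategic agents have the same abilities and the naive predictor overestimates the effect of gaming, and they left regret guarantees open. Harris et al.\ \cite{harris} let abilities vary between agents and obtained a local minimum.

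We show that differences in ability create a computational barrier. It is NP-hard to tell a population that some linear rule predicts perfectly from one on which \emph{every} function of the features has non-negligible risk. Richer models do not help, and neither does more data.

The barrier does depend on the order of play. Let the lender publish a lottery over linear rules, and ask each applicant to state how they would respond to each one. Then draw the rule, and let the applicant act. The lender uses the statement to adjust the applicant's intercept, raising it for some draws and lowering it for others. The adjustments average to zero, so there is nothing to gain by lying, and an arbitrarily small penalty for departing from one's statement makes honesty strictly optimal.

Our central observation is that these adjustments are exactly what is needed to round a convex relaxation. Incentives and outcomes depend on the first two moments of the rule, and a real lottery can always match the first two moments of a semidefinite solution. The third and fourth moments, which no lottery need match, enter only through fluctuations of the score from one draw to another. A decision-maker who holds a truthful declaration can cancel those fluctuations.

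\subsection{Summary of Results}

Section~\ref{sec:setting} describes the setting. Apart from boundedness, we assume nothing about how features, abilities and causal effects are distributed or correlated.

Section~\ref{sec:hard} proves that competing with the best linear rule by posting a rule, linear or not, is NP-hard (Theorem~\ref{thm:hard}).

Section~\ref{sec:risk} contains the main result (Theorem~\ref{thm:main}). Every point of a polynomial-size semidefinite relaxation is implemented by a truthful declared rule. For every agent, the expected outcome equals its relaxed value and the squared error is at most its relaxed value.

Section~\ref{sec:joint} learns such rules from one round of $O(d^4/\epsilon^2)$ agents (Theorem~\ref{thm:joint}). They match any linear rule within $\epsilon$ on prediction risk and agent outcomes simultaneously.

Section~\ref{sec:regret} gives a polynomial-time algorithm with regret $O(d^{3/2}\sqrt{T\log T})$ against adversarial agents (Theorem~\ref{thm:regret}). The dependence on $T$ is optimal up to the logarithm (Theorem~\ref{thm:lower}). With posted rules, even regret $\mathrm{poly}(d)\,T^{0.99}$ is intractable.

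\subsection{Related Work}

\paragraph{Prediction risk.} The closest works are \cite{sea} and \cite{harris}. Our agents have both the manipulable hidden features of the first and the individual effort conversion matrices of the second. In performative prediction \cite{perdomo}, efficient global guarantees generally rest on convexity of the risk \cite{echo,lee}. Jagadeesan et al.\ \cite{jagadeesan} obtain $\sqrt T$ regret for location families without convexity, but solve a non-convex problem at each step. Farina and Perdomo \cite{farina} and Anagnostides et al.\ \cite{anagnostides} study the different goal of performative stability.

\paragraph{Agent outcomes.} Effort conversion matrices come from Kleinberg and Raghavan \cite{kr}. Maximizing outcomes alone is a linear problem, solved in \cite{sea,harris}. Yan et al.\ \cite{yan} compute a tradeoff between risk and improvement in a model where linear rules induce only a few distinct responses.

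\paragraph{Non-causal strategic classification.} Hardness results for other strategic decision problems appear in \cite{hardt,tsirtsis,anagnostides}. Dong et al.\ \cite{dong} minimize regret against adversarial agents, and obtain convexity by letting only one class manipulate. Braverman and Garg \cite{bg} study random classifiers. Theorem~\ref{thm:hard} shows that randomness alone does not help with our problem.

\paragraph{Economics.} Frankel and Kartik \cite{fk} and Ball \cite{ball} study linear scores for agents who differ in gaming ability. The order ``report, draw, act'' is Myerson's \cite{myerson82}. Perez-Richet and Skreta \cite{ps} apply it to falsifiable scores, and Qiu and Shan \cite{qiu} show the value of advance communication in testing. Randomization is known to make mechanism and contract design tractable when types are listed explicitly \cite{cs,cmg,gan}. Those programs have separate variables for each type. Ours has size $\mathrm{poly}(d)$, uses one lottery for everyone, and is truthful for types never seen before, which is what permits learning. Lavi and Swamy \cite{ls} turn linear relaxations into truthful auctions at the price of the integrality gap. Here no such price is paid.

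\paragraph{Learning with relaxations.} Our relaxation is a fragment of the degree-four moment relaxation \cite{lasserre}. Semidefinite relaxations are used for improper online learning in \cite{hks,christiano}, and we borrow a shifted log-determinant regularizer from \cite{christiano}. The regret analysis uses the local-norm method of \cite{ahr}. The estimator is in the spirit of those for bandit PCA \cite{kn,bos}.

\section{Problem Setting}\label{sec:setting}

An agent has visible features $x\in\R^d$ and a personal effort conversion matrix $M\in\R^{d\times k}$. An action $a\in\R^k$ costs $\frac12\|a\|^2$, moves the visible features to $x_g=x+Ma$, and produces the outcome $y=y^\circ+\beta^Ta$. Hidden features and noise are absorbed into $y^\circ$. All causal effects of the action, including those through hidden features, are absorbed into $\beta$. The agent knows $x$ and $M$, receives a decision $s\in\R$, and maximizes the expectation of $s-\frac12\|a\|^2$. An agent who does not game has $M=0$.

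A \emph{posted rule} is a function $f:\R^d\to\R$, announced before the agent acts, that assigns $s=f(x_g)$. We consider only posted rules to which the agents have best responses. A \emph{linear rule} is $f(z)=c+\omega^Tz$ with $\|\omega\|\le1$. It induces $a=M^T\omega$. With $G=MM^T$ and $b=M\beta$, this gives
\[
x_g=x+G\omega,\qquad s=c+\omega^Tx+\omega^TG\omega,\qquad y=y^\circ+b^T\omega .
\]
We call $\tau=(x,G,y^\circ,b)$ the agent's \emph{type}, and normalize so that
\[
\|x\|\le1,\qquad 0\preceq G\preceq I,\qquad |y^\circ|+\|b\|\le1 .
\]
For any slope, the best intercept is a mean residual and so lies in $[-3,3]$.

A \emph{declared rule} consists of a lottery $\mu$ over slopes of norm at most one and a \emph{promise} function $\pi$. Fix any $\rho>0$, however small. The interaction is as follows.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\begin{enumerate}
\item The decision-maker publishes $\mu$ and $\pi$.
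\item The agent declares a vector $\hat x$ and a symmetric matrix $\hat G$, truthfully or not.
\item A slope $\omega\sim\mu$ is drawn in public. The declared response is $\hat x_g=\hat x+\hat G\omega$.
\item The agent acts. The decision-maker observes $x_g$ and assigns
\[
s=\pi(\hat x,\hat G,\omega)+\omega^T(x_g-\hat x_g)-\rho\|x_g-\hat x_g\|^2 .
\]
\item The decision-maker observes the outcome $y$.
\end{enumerate}}}
\end{center}

The agent is never asked about hidden features or outcomes, and knows the rule exactly when acting. We consider three objectives.

\begin{objective}
The \emph{prediction risk} of a rule on a distribution of types is $\Risk=\E(s-y)^2$.
\end{objective}

\begin{objective}
The \emph{agent outcomes} objective is $\AO=\E\,y$.
\end{objective}

\begin{objective}
Fix a weight $\lambda\in[0,1]$ and an unknown sequence of types $\tau_1,\dots,\tau_T$, one per round. Let $\ell_t(c,\omega)$ be the value of $(s-y)^2-\lambda y$ when agent $t$ responds to the linear rule $(c,\omega)$. The \emph{regret} is
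\[
\Reg_T=\E\sum_{t=1}^T\big[(s_t-y_t)^2-\lambda y_t\big]-\min_{c\in\R,\ \|\omega\|\le1}\ \sum_{t=1}^T\ell_t(c,\omega).
\]
\end{objective}

Running times of our algorithms count arithmetic operations, including eigendecompositions. We state them with exact solutions to convex programs; inverse-polynomial accuracy suffices.

\subsection{Illustrative example}\label{sec:example}

Let $d=1$. Draw $x$ uniformly from $\{-\frac12,0,\frac12\}$ and, independently, $G$ uniformly from $\{0,\frac1{10},\dots,1\}$. Let $y=G$. The feature says nothing about the outcome, but the ability to move it says everything.

With its best intercept, the slope $\omega$ has risk $\omega^2/6+(1-\omega^2)^2/10$. This function has two wells, with minimum $7/72$. Ignoring the feature gives $1/10$, which is barely worse. Nonlinear rules also fall short: every posted rule errs by more than $1/20$ on some type (Appendix~\ref{app:hard}).

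Now draw $\omega=\pm1$ by a fair coin and promise $\pi=\hat G$. Apart from the penalty, the decision is $\omega(x_g-\hat x)$. Understating $x$ helps on heads exactly as much as it hurts on tails. The agent therefore tells the truth, moves by $G\omega$, and receives $s=G$. The risk is zero.

\section{Hardness of Posted Rules}\label{sec:hard}

In NAE-3SAT, each clause has three literals on distinct variables, and an assignment must give each clause both a true and a false literal. The problem is NP-complete \cite{schaefer}. Call a learner that posts rules \emph{efficient} if it runs in polynomial time and agents' best responses to its rules can also be computed in polynomial time. The second condition stops the learner from handing an NP-hard search to the agents.

\begin{theorem}\label{thm:hard}
From an NAE-3SAT formula on $d$ variables, one can construct in polynomial time a finite population and a number $\epsilon_0=\Omega(d^{-6})$ such that:
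\begin{enumerate}
\item[(a)] If the formula is satisfiable, some linear rule has risk $0$.
\item[(b)] If any posted rule has risk at most $\epsilon_0$, under any tie-breaking, then the signs of one designated agent's gamed features satisfy the formula.
\end{enumerate}
Hence, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner posts a rule with expected risk within $\epsilon$ of the best linear rule in time $\mathrm{poly}(d,1/\epsilon)$. Nor does any have regret $\mathrm{poly}(d)\,T^{1-\alpha}$ for a fixed $\alpha>0$.
\end{theorem}

\begin{proof}[Proof idea]
We cannot control an arbitrary function $f$ directly, so we control agents' utilities. The envelope argument behind Myerson's payment identity \cite{myerson81} determines the utility of an agent with ability $B$ from the decisions given to abilities $tB$, $0\le t\le1$. Accuracy fixes those decisions. We then add agents whose ability differs from $B$ along one direction $u$. They could imitate the first agent's move $z$, so their utilities constrain $(u^Tz)^2$. These constraints encode the formula. The full proof is in Appendix~\ref{app:hard}.
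\end{proof}

The gap between satisfiable and unsatisfiable formulas survives three changes of protocol. A lottery over posted rules, revealed before the agent acts, only averages their risks. Randomness revealed after the agent acts can be replaced by its mean, which preserves responses and does not increase risk. A declaration with no subsequent draw is a menu of rules, which is equivalent to posting their upper envelope. So we will need both a declaration and a draw, in that order.

\begin{remark}
The hardness comes from differences in ability. Suppose, as in \cite{sea}, that a known constant fraction $p$ of agents, chosen independently of their features, game with a common $(G,b)$. With its best intercept, the slope $\omega$ has risk
\[
\Var(\omega^Tx-y^\circ)+p(1-p)\,(\omega^TG\omega-b^T\omega)^2 .
\]
Deploying $0$ and the $d$ coordinate vectors estimates all the coefficients. Confining $\omega^TG\omega-b^T\omega$ in turn to each interval of length $\epsilon$ in a partition of $[-2,2]$ leaves $O(1/\epsilon)$ quadratic programs on the ball. Bienstock \cite{bienstock} solves such programs in polynomial time, up to additive error in objective and feasibility, when there are a fixed number of quadratic constraints and one is strictly convex. Thus the overestimation hypothesis of \cite{sea} can be dropped in that model without any declarations.
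\end{remark}

\section{Prediction Risk Minimization}\label{sec:risk}

Let $n=d+1$, and pad $x,G,b$ and all declarations with zeros in a new coordinate. A slope in the unit ball of $\R^d$ then extends to a unit vector $\omega\in\R^n$ with the same effect. From now on, lotteries are over such unit vectors. Write $v=(1,\omega)\in\R^{n+1}$.

Call a declared rule \emph{neutral} if there is a constant $\bar c$ such that, for every declaration,
\begin{equation}\label{eq:neutral}
\E_{\omega\sim\mu}\big[\pi(\hat x,\hat G,\omega)-\omega^T(\hat x+\hat G\omega)\big]=\bar c .
\end{equation}

\begin{lemma}\label{lem:ic}
Under a neutral rule, it is optimal to declare $(x,G)$ and then take the action $M^T\omega$. The agent then receives $s=\pi(x,G,\omega)$. If $\E_\mu vv^T\succ0$, this is the only optimal strategy, up to null sets.
\end{lemma}

We may therefore choose any promise with the right mean. To choose well, we lift the problem. Define
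\[
m=m(c,\omega)=(1,\ \omega,\ c,\ \vect\omega\omega^T),\qquad
h=(0,\ x,\ 1,\ \vect G),\qquad
g=(y^\circ,\ b,\ 0,\ 0).
\]
Under a linear rule, $s=h^Tm$ and $y=g^Tm$. Let $e$ be the first basis vector. The squared error and the outcome are the values at $Z=mm^T$ of the linear functions
\[
R_\tau(Z)=(h-g)^TZ(h-g),\qquad Y_\tau(Z)=e^TZg .
\]
Index rows and columns by the coordinates of $m$. Let $\cZ$ be the convex set of matrices $Z\succeq0$ with
\begin{equation}\label{eq:relax}
Z[1,1]=1,\qquad \sum_iZ[\omega_i,\omega_i]=1,\qquad Z[1,\omega_i\omega_j]=Z[\omega_i,\omega_j]\ \ \forall i,j,\qquad \tr Z\le12 .
\end{equation}
It contains $mm^T$ for every linear rule with $|c|\le3$, and it also contains matrices that correspond to no distribution over linear rules. Let $X(Z)$ be the block of $Z$ indexed by $v$, and let $[w]_v$ denote the first $n+1$ coordinates of a vector $w$.

\begin{theorem}[Lossless implementation]\label{thm:main}
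For every $Z\in\cZ$, Algorithm~\ref{alg:main} defines a neutral declared rule that runs in expected polynomial time. For every type $\tau$, the strategy in Lemma~\ref{lem:ic} yields
\[
\E\,y=Y_\tau(Z)\qquad\text{and}\qquad \E(s-y)^2\le R_\tau(Z).
\]
If $X(Z)\succ0$, that strategy is the agent's unique best response.
\end{theorem}

\begin{algorithm}[ht]
\caption{The Declared Rule of $Z$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $Z\in\cZ$. Let $X=X(Z)$, with pseudoinverse $X^+$.
\STATE Let $\mu$ be the lottery of Lemma~\ref{lem:lottery}, so that $\E_\mu vv^T=X$.
\STATE Given a declaration, set $\hat h=(0,\hat x,1,\vect\hat G)$.
\STATE Promise $\pi(\hat x,\hat G,\omega)=v^TX^+[Z\hat h]_v$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof idea]
Treat $Z$ as an inner product on functions of the rule. The promise is the orthogonal projection of the agent's quadratic score onto the affine functions of $\omega$. Projection preserves the mean, which gives neutrality. The outcome is already affine in $\omega$, so projection can only bring the score closer to it, whatever $y^\circ$ and $b$ are. The remaining error is affine, so its mean square depends only on $X$, and the lottery reproduces $X$ exactly. See Appendix~\ref{app:main}.
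\end{proof}

The next lemma supplies the lottery. Its first part uses a random-sign argument familiar from proofs of the S-lemma \cite{btn}. Its second part lets the same lottery serve for exploration. Index $\R^{n+1}$ by $0,\dots,n$, and let $\ip{\cdot}{\cdot}$ be the trace inner product. Put $J=\diag(1,-1,\dots,-1)$ and
\[
\mathcal X=\{X\succeq0:\ X_{00}=1,\ \ip JX=0\}.
\]
By \eqref{eq:relax}, $X(Z)\in\mathcal X$ for every $Z\in\cZ$.

\begin{lemma}\label{lem:lottery}
For each $X\in\mathcal X$, one can sample in expected polynomial time a unit vector $\omega$ with $\E vv^T=X$. If $X\succ0$, the sampler also returns a symmetric matrix $K$ such that $\|X^{1/2}KX^{1/2}\|_F\le n+3$ always, and
\[
\E\big[(v^TQv)\ip K{X'}\big]=\ip Q{X'}\qquad\text{for all symmetric $Q$ and all $X'\in\mathcal X$}.
\]
\end{lemma}

For a known population, minimizing $\E_\tau R_\tau(Z)$ over $\cZ$ is a semidefinite program. By Theorem~\ref{thm:main}, the declared rule of its solution is at least as accurate as every linear rule. This is consistent with Theorem~\ref{thm:hard}, because a declared rule can be strictly more accurate than every posted rule.

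\section{Joint Optimization in a Single Round}\label{sec:joint}

A declaration reveals $h$, but the decision-maker learns about $g$ only through the single number $y$. This is enough to evaluate every other point of $\cZ$. After running Algorithm~\ref{alg:main} with $X\succ0$, form
\begin{equation}\label{eq:est}
\tilde g=yX^{-1}v,\qquad
\tilde R=hh^T-h\tilde g^T-\tilde gh^T+y^2K,\qquad
\tilde Y=\tfrac12(e\tilde g^T+\tilde ge^T),
\end{equation}
where $\tilde g$ and $K$ are padded with zeros outside the $v$ block.

\begin{lemma}\label{lem:unbiased}
For every type $\tau$ and every $Z'\in\cZ$, we have $\E\ip{\tilde R}{Z'}=R_\tau(Z')$ and $\E\ip{\tilde Y}{Z'}=Y_\tau(Z')$.
\end{lemma}

Let $Z_0$ be the average of $m(0,\omega)m(0,\omega)^T$ over the unit sphere, so that $X(Z_0)=\diag(1,I/n)$. For $0<\gamma\le1/n$, let $\cZ_\gamma=\{Z\in\cZ:X(Z)\succeq\gamma I\}$.

\begin{theorem}\label{thm:joint}
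Let $\epsilon,\delta\in(0,1)$, and let types be drawn independently from any distribution. With $N=O(d^4\epsilon^{-2}\log(2/\delta))$ agents, the following holds with probability at least $1-\delta$. For every target $\alpha$ and every linear rule $f$ with $\AO(f)\ge\alpha$, Algorithm~\ref{alg:joint} returns in polynomial time a declared rule with a unique, truthful best response and
\[
\Risk\le\Risk(f)+\epsilon,\qquad \AO\ge\alpha-\epsilon .
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Joint Optimization}\label{alg:joint}
\begin{algorithmic}
\STATE Deploy the declared rule of $Z_0$ on $N$ agents.
\STATE Let $\bar R,\bar Y$ be the averages of the estimates \eqref{eq:est}, and let $\gamma=\epsilon/(36n)$.
\STATE Given $\alpha$, minimize $\ip{\bar R}Z$ over $Z\in\cZ_\gamma$ subject to $\ip{\bar Y}Z\ge\alpha-\epsilon/2$.
\STATE Return the declared rule of the minimizer.
\end{algorithmic}
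\end{algorithm}

The proof is in Appendix~\ref{app:joint}. Taking $\alpha=-1$ gives pure risk minimization. The same sample serves all targets, so the decision-maker can inspect the whole tradeoff before choosing a point on it.

\section{Regret Minimization}\label{sec:regret}

Algorithm~\ref{alg:joint} scores its first $N$ agents poorly, and it assumes that later agents resemble them. We now charge for exploration and drop the distributional assumption. Let $P$ be the projection onto the coordinates outside the $v$ block, and set
\[
\Phi(Z)=-\log\det(Z+P).
\]

\begin{theorem}\label{thm:regret}
For every sequence of $T\ge3$ types and every $\lambda\in[0,1]$, Algorithm~\ref{alg:regret} runs in expected time $\mathrm{poly}(d,T)$ and has
\[
\Reg_T=O\big(d^{3/2}\sqrt{T\log T}\big).
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Regret Minimization}\label{alg:regret}
\begin{algorithmic}
\STATE If $T<n^3\log T$, post the zero rule in every round and stop.
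\STATE Let $\gamma=(\log T)/T$ and $\eta=\frac1{100}\sqrt{\gamma/n}$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Let $Z_t$ minimize $\eta\sum_{j<t}\ip{L_j}Z+\Phi(Z)$ over $\cZ_\gamma$.
\STATE Deploy the declared rule of $Z_t$.
\STATE Form the estimates \eqref{eq:est} and set $L_t=\tilde R-\lambda\tilde Y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof idea]
Theorem~\ref{thm:main} reduces the problem to online linear optimization over $\cZ$. The estimates are large in directions where the lottery barely varies, but $\Phi$ is sharply curved in those directions, and their squared local norm has mean $O(d^2)$. Although $Z$ has order $d^2$ rows, the shift by $P$ keeps the range of $\Phi$ at $O(d\log T)$. See Appendix~\ref{app:regret}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge40$, $T\ge4d^2$ and $\lambda\in[0,1]$. For every learner that uses linear rules or neutral declared rules, efficient or not, some sequence of types forces $\Reg_T\ge d\sqrt T/(72\pi^2)$.
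\end{theorem}

The proof, in Appendix~\ref{app:lower}, hides a linear bandit on the ball \cite{rt} in the variance of the outcome. All agents have the same $(x,G)$, so their declarations carry no information.

\begin{remark}
If actions do not affect outcomes, the squared loss is inessential. The constant promise $\pi=e^TZ\hat h$ is neutral by \eqref{eq:mean}, and it makes the decision linear in $Z$. Suppose that each agent's loss is a convex $1$-Lipschitz function of the decision, revealed after the round. Online gradient descent \cite{zinkevich} on $\cZ_{1/(nT)}$ has diameter at most $24$ and gradients of norm at most $\sqrt{n+1}$. It therefore has regret $O(\sqrt{dT})$ against all linear rules with $|c|\le3$. This covers hinge and logistic losses when agents of \emph{both} classes manipulate.
\end{remark}

\section{Discussion}

When agents differ in ability, a decision-maker who only announces a rule cannot efficiently match the best linear predictor. One who first collects a declaration can, with no convexity condition and no need to identify the causal parameters. Because Theorem~\ref{thm:main} holds type by type, bounds on the relaxed risk or outcomes of particular groups can be added as linear constraints.

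The approach has costs. Agents must know their own features and be risk neutral, they must act after the draw, and identical agents may face different slopes. Our benchmark is the best linear rule, not the best of all mechanisms. The regret bounds differ by a factor of $\sqrt{d\log T}$.

Quadratic costs also matter. Consider an agent at the origin who can move for free along the segment from $0$ to $u$. The linear rule $(0,\omega)$ gives this agent the score $\max(0,\omega^Tu)$. Competing with linear rules under general convex costs therefore contains agnostic ReLU regression, for which there is cryptographic evidence of hardness \cite{dkr}. We leave open which other costs admit a lossless implementation theorem.

\appendix
\section{Appendix}

\subsection{Posted Rules}\label{app:hard}

\begin{lemma}\label{lem:envelope}
Fix a posted rule $f$, features $x$, a matrix $B\succ0$ and an integer $q\ge1$. For $j=0,\dots,q$, let $s_j$ be the decision at any best response of an agent with features $x$ and $G=(j/q)B$. The utility $U$ of the agent with $G=B$ satisfies
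\[
\frac1q\sum_{j=0}^{q-1}s_j\ \le\ U\ \le\ \frac1q\sum_{j=1}^{q}s_j .
\]
\end{lemma}

\begin{proof}
Let $C(z)=\frac12(z-x)^TB^{-1}(z-x)$. For $j\ge1$, the cheapest way for agent $j$ to reach $z$ costs $(q/j)C(z)$. So that agent's gamed features $z_j$ maximize $(j/q)f(z)-C(z)$. The same holds for $j=0$, where $z_0=x$. Call the maximum $\varphi_j$, so that $\varphi_0=0$ and $\varphi_q=U$. Evaluating objective $j$ at $z_{j-1}$, and objective $j-1$ at $z_j$, gives
\[
s_{j-1}/q\le\varphi_j-\varphi_{j-1}\le s_j/q .
\]
Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Represent a clause by the vector $u\in\{0,\pm1\}^d$ of signs of its three literals. An assignment $\sigma\in\{\pm1\}^d$ satisfies it exactly when $(u^T\sigma)^2=1$. Consider the pairs
\[
B=\frac12\Big(I+\frac\kappa6uu^T\Big),\qquad y_B=\frac12\Big(1+\frac\kappa{6d}\Big)
\]
of three kinds:
\begin{itemize}
\item one \emph{base} pair, with $\kappa=0$;
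\item one pair for each variable, with $\kappa=-1$ and $u$ its coordinate vector;
\item one pair for each clause $u$, with $\kappa=1$.
\end{itemize}
Each has $0\prec B\preceq I$ and $0\le y_B\le1$. Let $q=576d$. The population is uniform on the list of types $(0,tB,ty_B,0)$, over all pairs and all $t\in\{0,1/q,\dots,1\}$. There are $O(d^3)$ distinct clauses, so the list has length $N_0=O(d^4)$. Set $\epsilon_0=1/(N_0q^2)$. The designated agent is the base agent with $t=1$.

\emph{Part (a).} If $\sigma$ is satisfying, take $c=0$ and $\omega=\sigma/\sqrt d$. Every type receives $t\,\omega^TB\omega=ty_B$.

\emph{Part (b).} If the risk is at most $\epsilon_0$, every type has a best response with error at most $1/q$. Let $U_B$ be the utility of the agent with $G=B$. Lemma~\ref{lem:envelope} gives $|U_B-y_B/2|\le2/q$. Hence
\begin{equation}\label{eq:up}
U_B-U_{I/2}\le\frac\kappa{24d}+\frac4q=\frac{6\kappa+1}{144d}.
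\end{equation}
Let $z$ be the gamed features at any best response of the designated agent, so $U_{I/2}=f(z)-\|z\|^2$. By the Sherman--Morrison formula, the agent with $G=B$ can reach $z$ at cost $\|z\|^2-\kappa(u^Tz)^2/(6+\kappa\|u\|^2)$. Therefore
\begin{equation}\label{eq:down}
U_B-U_{I/2}\ge\frac{\kappa(u^Tz)^2}{6+\kappa\|u\|^2}.
\end{equation}
Combining \eqref{eq:up} and \eqref{eq:down} gives
\[
z_i^2\ge\frac{25}{144d}\ \text{ for each variable }i,\qquad
(u^Tz)^2\le\frac{63}{144d}\ \text{ for each clause }u.
\]
If the three terms $u_iz_i$ of a clause had the same sign, we would have $(u^Tz)^2\ge225/(144d)$. So the signs of $z$ satisfy every clause.

\emph{Consequences.} Simulate an efficient learner on independent draws from this population, and suppose the formula is satisfiable. A learner of the first kind, run with $\epsilon=\epsilon_0/2$, yields a rule of expected risk at most $\epsilon_0/2$.

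For a learner of the second kind, regret equals expected total squared error, because $b=0$ and some linear rule makes no error. Each agent is independent of the rule posted in that round. So for a large enough $T=\mathrm{poly}(d)$, the rule from a uniformly random round also has expected risk at most $\epsilon_0/2$.

In either case, Markov's inequality and part (b) show that one further best-response computation gives a satisfying assignment with probability at least $1/2$. The assignment can be checked, so NAE-3SAT is in RP.
\end{proof}

\begin{proof}[Proof of the claim in Section~\ref{sec:example}]
Suppose a posted rule errs by at most $1/20$ on every type. By Lemma~\ref{lem:envelope} with $q=10$, each of the three agents with $G=1$ has utility in $[0.4,0.6]$. The one at $x=0$ moves to a point $z$ with $z^2/2\ge0.95-0.6$, so $|z|>0.8$. By moving to the same point, the one at $x=\mathrm{sign}(z)/2$ obtains utility at least $0.4+|z|/2-1/8>0.6$. This is a contradiction.
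\end{proof}

\subsection{Prediction Risk}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:ic}]
Fix a declaration and a plan of action $a(\omega)$. Use \eqref{eq:neutral} and complete the square in $a$. The expected utility is
\[
\bar c+\E\Big[\omega^Tx+\tfrac12\omega^TG\omega\Big]
-\E\Big[\tfrac12\|a(\omega)-M^T\omega\|^2+\rho\|x_g-\hat x_g\|^2\Big].
\]
Only the last expectation depends on the strategy. It is nonnegative, and it vanishes for the stated strategy. Any optimal strategy therefore has $a=M^T\omega$ and $\Delta v=0$ almost surely, where $\Delta=[\,x-\hat x\ \ \ G-\hat G\,]$. If $\E vv^T\succ0$, this forces $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Choose an orthogonal matrix $W$ such that $D=W^TX^{1/2}JX^{1/2}W$ is diagonal, and put $A=X^{1/2}W$. Then $AA^T=X$, $A^TJA=D$ and $\tr D=\ip JX=0$. Below we construct a random vector $\xi$ with
\begin{equation}\label{eq:xi}
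\E\xi\xi^T=I,\qquad \xi^TD\xi=0,\qquad \|\xi\|^2\le2(n+1).
\end{equation}
Given such a vector, put $r=A\xi$. Then $\E rr^T=X$ and $r_0^2=\sum_{i\ge1}r_i^2$. Since $X_{00}=1$, we also have $\E r_0^2=1$ and $r_0^2\le2(n+1)$.

Accept $\xi$ with probability $r_0^2/(2(n+1))$, repeat until acceptance, and output $v=r/r_0$. This has the form $(1,\omega)$ with $\|\omega\|=1$, and the expected number of trials is $2(n+1)$. The accepted $\xi$ has density $r_0^2$ with respect to the original law. Write $\E_\mu$ for expectation after acceptance. Since $r=0$ whenever $r_0=0$, we get $\E_\mu vv^T=\E rr^T=X$.

\emph{Singular $X$.} Independent uniform signs satisfy \eqref{eq:xi}.

\emph{Nonsingular $X$.} By Sylvester's law of inertia, $D$ has one positive and $n$ negative entries. Order the columns of $W$ so that $D=D_{00}\diag(1,-\alpha_1,\dots,-\alpha_n)$ with $D_{00}>0$. Then $\alpha_i>0$ and $\sum_i\alpha_i=1$. With independent uniform signs $\sigma_0,\dots,\sigma_n,\sigma'_1,\dots,\sigma'_n$, set
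\[
\xi_i=\sigma_i\sqrt{1+\sigma'_i/2}\quad(i\ge1),\qquad
\xi_0=\sigma_0\Big(\sum_{i\ge1}\alpha_i\xi_i^2\Big)^{1/2}.
\]
All the $\xi_i^2$ lie in $[\frac12,\frac32]$, and \eqref{eq:xi} holds. Define a symmetric matrix $\Xi$ by
\[
\Xi_{ij}=\frac1{2\xi_i\xi_j}\quad(i\ne j),\qquad \Xi_{ii}=2\sigma_i'\quad(i\ge1),\qquad \Xi_{00}=0,
\]
and return $K=A^{-T}\Xi A^{-1}$. Then
\[
\|X^{1/2}KX^{1/2}\|_F^2=\|\Xi\|_F^2\le n(n+1)+4n\le(n+3)^2 .
\]

Let $S=A^TQA$. For $i\ne j$, averaging over the signs $\sigma$ gives $\E[(\xi^TS\xi)\Xi_{ij}]=S_{ij}$. For $i\ge1$, it gives
\[
\E[(\xi^TS\xi)\Xi_{ii}]=\sum_{j\ge1}(S_{jj}+\alpha_jS_{00})\,\E[2\sigma'_i\xi_j^2]=S_{ii}+\alpha_iS_{00}.
\]
Thus $\E[(\xi^TS\xi)\Xi]=S-(S_{00}/D_{00})D$. It follows that
\[
\E_\mu[(v^TQv)K]=\E[(r^TQr)K]=Q-(S_{00}/D_{00})J .
\]
Finally, $\ip J{X'}=0$ for every $X'\in\mathcal X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
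Factor $Z=FF^T$, and let $F_v$ consist of the first $n+1$ rows of $F$. Then $X=F_vF_v^T$. For every $w$, the vector $[Zw]_v=F_vF^Tw$ lies in the range of $X$. So does $v$, almost surely, because $\E vv^T=X$. The first coordinate of $v$ is $1$, so $\E v=X[e]_v$.

\emph{Incentives.} For any declaration,
\[
\E\pi=[e]_v^TXX^+[Z\hat h]_v=e^TZ\hat h .
\]
By the third constraint in \eqref{eq:relax},
\begin{equation}\label{eq:mean}
e^TZ\hat h=Z[1,c]+\sum_i\hat x_iZ[1,\omega_i]+\sum_{i,j}\hat G_{ij}Z[\omega_i,\omega_j]
=Z[1,c]+\E\big[\omega^T(\hat x+\hat G\omega)\big].
\end{equation}
The rule is therefore neutral, with $\bar c=Z[1,c]$, and Lemma~\ref{lem:ic} applies.

\emph{Outcomes.} The agent's outcome is $y=v^T[g]_v$, so $\E y=[e]_v^TX[g]_v=Y_\tau(Z)$.

\emph{Risk.} Since $g$ vanishes outside the $v$ block, $[Zg]_v=X[g]_v$. Hence $y=v^TX^+[Zg]_v$ almost surely. With $w=F^T(h-g)$, we obtain $s-y=v^TX^+F_vw$, and so
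\[
\E(s-y)^2=w^TF_v^T(F_vF_v^T)^+F_v\,w\le\|w\|^2=R_\tau(Z).
\]
The inequality holds because $F_v^T(F_vF_v^T)^+F_v$ is an orthogonal projection.
\end{proof}

\subsection{Joint Optimization}\label{app:joint}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Since $X\succ0$, the declaration is truthful and $y=v^T[g]_v$. Thus $\E\tilde g=g$. Lemma~\ref{lem:lottery} with $Q=[g]_v[g]_v^T$ gives $\E[y^2\ip K{Z'}]=g^TZ'g$. Substitute these into \eqref{eq:est}.
\end{proof}

Both learning results use the following comparator. Given a linear rule with $|c|\le3$ and lifted vector $m$, put $Z^*=(1-n\gamma)mm^T+n\gamma Z_0$. This lies in $\cZ_\gamma$. For every type, $R_\tau(Z_0)\le9$ and $R_\tau(mm^T)\ge0$, and $|Y_\tau|\le1$ at both matrices. Therefore
\begin{equation}\label{eq:comp}
R_\tau(Z^*)\le R_\tau(mm^T)+9n\gamma,\qquad Y_\tau(Z^*)\ge Y_\tau(mm^T)-2n\gamma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
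Write $R=\E_\tau R_\tau$ and $Y=\E_\tau Y_\tau$. We always have $\|h\|^2\le n+1$. Under $Z_0$ we also have $\|\tilde g\|^2\le1+n^2$ and $\|K\|_F\le n(n+3)$. So the matrices $\tilde R$ and $\tilde Y$ have Frobenius norm $O(n^2)$.

Their sample averages are at expected Frobenius distance $O(n^2/\sqrt N)$ from their means. By the bounded differences inequality, with the stated $N$, both distances are at most $\epsilon/48$ with probability at least $1-\delta$. Every $Z\in\cZ$ has $\|Z\|_F\le12$. On this event, Lemma~\ref{lem:unbiased} gives
\[
|\ip{\bar R}Z-R(Z)|\le\epsilon/4,\qquad |\ip{\bar Y}Z-Y(Z)|\le\epsilon/4\qquad\text{for all }Z\in\cZ .
\]

Let $f$ be a linear rule with $\AO(f)\ge\alpha$. We may replace its intercept by the best one, so that $|c|\le3$. By \eqref{eq:comp}, $R(Z^*)\le\Risk(f)+\epsilon/4$ and $Y(Z^*)\ge\alpha-\epsilon/4$. So $Z^*$ is feasible in Algorithm~\ref{alg:joint}. The minimizer $Z$ therefore has $R(Z)\le\Risk(f)+3\epsilon/4$ and $Y(Z)\ge\alpha-3\epsilon/4$. Apply Theorem~\ref{thm:main}.
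\end{proof}

\subsection{Regret}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The zero rule has regret at most $3T$, which suffices if $T<n^3\log T$. Otherwise $\gamma\le n^{-3}$ and $\eta\le1/(100n^2)$. Recall that $n\ge2$.

\emph{Step 1: the range of $\Phi$.} For $Z\in\cZ_\gamma$, let $C$ be the Schur complement of $X=X(Z)$ in $Z$. Then $C\succeq0$, $\tr C\le10$ and
\[
\det(Z+P)=\det X\cdot\det(I+C).
\]
The second factor lies in $[1,\exp(10)]$. Since $\tr X=2$, the first lies in $[\gamma^{n+1},1]$. So $Z+P\succ0$, and $\Phi$ varies by at most $(n+1)\log T+10$ on $\cZ_\gamma$.

\emph{Step 2: the size of the estimates.} Let $H_t=Z_t+P$ and $X_t=X(Z_t)$, and define $\|L\|_t=\|H_t^{1/2}LH_t^{1/2}\|_F$. With $h'=h+\frac\lambda2e$,
\[
L_t=hh^T-h'\tilde g^T-\tilde g\,h'^T+y^2K .
\]
We have $H_t\preceq13I$ and $\|h\|^2\le\|h'\|^2\le n+\frac54\le2n$. The $v$ block of $H_t$ is $X_t$, so $\tilde g^TH_t\tilde g\le v^TX_t^{-1}v$ and $\|K\|_t\le n+3$. Hence
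\[
\|L_t\|_t\le26n+2\sqrt{26n\,v^TX_t^{-1}v}+n+3\le29n+11\sqrt{n\,v^TX_t^{-1}v}.
\]
Given the past, $v^TX_t^{-1}v$ has mean $n+1$, so $\E\|L_t\|_t^2=O(n^2)$. It is also at most $2/\gamma$, so that always
\[
\eta\|L_t\|_t\le\tfrac{29}{200}+\tfrac{11\sqrt2}{100}<\tfrac12 .
\]

\emph{Step 3: the potential.} Let $\Psi_t(Z)=\eta\sum_{j\le t}\ip{L_j}Z+\Phi(Z)$, with minimizer $Z_{t+1}$ on $\cZ_\gamma$. Put
\[
U=H_t^{-1/2}H_{t+1}H_t^{-1/2},\qquad S=\eta H_t^{1/2}L_tH_t^{1/2}.
\]
By first-order optimality of $Z_t$, the difference $\Psi_{t-1}(Z_{t+1})-\Psi_{t-1}(Z_t)$ is at least the Bregman divergence of $\Phi$, which is $\tr(U-I)-\log\det U$. Therefore
\begin{align*}
\Psi_t(Z_{t+1})-\Psi_{t-1}(Z_t)
&\ge\eta\ip{L_t}{Z_t}+\ip{I+S}{U-I}-\log\det U\\
&\ge\eta\ip{L_t}{Z_t}+\log\det(I+S)-\tr S\\
&\ge\eta\ip{L_t}{Z_t}-\|S\|_F^2 .
\end{align*}
The second line minimizes over $U\succ0$, with minimizer $(I+S)^{-1}$. The third applies $\log(1+u)\ge u-u^2$, valid for $|u|\le\frac12$, to the eigenvalues of $S$. Sum over $t$ and use $\Psi_T(Z_{T+1})\le\Psi_T(Z^*)$. For any $Z^*\in\cZ_\gamma$, this gives
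\begin{equation}\label{eq:ftrl}
\sum_t\ip{L_t}{Z_t-Z^*}\le\frac{(n+1)\log T+10}\eta+\eta\sum_t\|L_t\|_t^2 .
\end{equation}

\emph{Step 4: the agents.} Given the past, Theorem~\ref{thm:main} bounds the expected loss in round $t$ by $R_{\tau_t}(Z_t)-\lambda Y_{\tau_t}(Z_t)$. By Lemma~\ref{lem:unbiased}, this is the conditional mean of $\ip{L_t}{Z_t}$. Build $Z^*$ from the best linear rule $(c,\omega)$ for the sequence. By Lemma~\ref{lem:unbiased} and \eqref{eq:comp}, $\E\ip{L_t}{Z^*}\le\ell_t(c,\omega)+11n\gamma$. Taking expectations in \eqref{eq:ftrl},
\[
\Reg_T\le O\Big(\frac{n\log T}\eta+\eta n^2T\Big)+11n\log T=O\big(n^{3/2}\sqrt{T\log T}\big).
\]

Each $Z_t$ minimizes a strongly convex function over a semidefinite set of size $\mathrm{poly}(d)$. Suppose we deploy a feasible point within distance $\delta$ of $Z_t$ instead. The estimates remain unbiased, and $\|L_t\|_F\le\mathrm{poly}(d,T)$. So $\ip{L_t}{Z_t}$ and the bound on $\|L_t\|_t^2=\tr(H_tL_tH_tL_t)$ change by at most $\delta\,\mathrm{poly}(d,T)$, and inverse-polynomial accuracy suffices.
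\end{proof}

\subsection{Regret Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\psi(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and $\psi=0$ elsewhere. This is a continuously differentiable density with $\int\psi'^2/\psi=\pi^2$. Put $\delta=\sqrt{d/T}$. Draw $\theta\in\R^d$ with independent coordinates such that $\theta_i/\delta\sim\psi$. Then $\|\theta\|\le\delta\sqrt d\le\frac12$.

Every agent has $x=0$ and $M=I$. Given independent $\zeta_t\sim\psi$ and uniform signs $\sigma_t$, the outcome of agent $t$ under action $a$ is
\[
y=\tfrac13\big(\zeta_t+\sigma_t(1+\theta^Ta)\big).
\]
These types satisfy our normalization. The action $a_t$ has norm at most one. Both $a_t$ and $s_t$ are functions of earlier outcomes and of independent randomness.

\emph{Reduction to estimation.} Given $\theta$, $a_t$ and $s_t$, the outcome has mean zero. So the expected loss is at least $(\E\zeta_t^2+(1+\theta^Ta_t)^2)/9$. The linear rule with $c=-1$ and $\omega=-\theta/\|\theta\|$ assigns the decision $0$ and has expected loss $(\E\zeta_t^2+(1-\|\theta\|)^2)/9$. Let $\Delta_t=\|\theta\|+\theta^Ta_t\ge0$. The difference of the two squares is at least $2(1-\|\theta\|)\Delta_t\ge\Delta_t$. The regret, averaged over sequences, is thus at least $\frac19\sum_t\E\Delta_t$.

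\emph{Estimation error.} We use the van Trees argument \cite{gl}. Condition on the signs and on the independent randomness. The joint density of $\theta$ and the observations $o_t=3y_t$ is
\[
p(\theta,o)=\prod_i\delta^{-1}\psi(\theta_i/\delta)\ \prod_t\psi\big(o_t-\sigma_t(1+\theta^Ta_t)\big).
\]
For any bounded estimator $\hat\theta(o)$, integration by parts gives $\E[(\hat\theta-\theta)^T\nabla_\theta\log p]=d$. The gradient is the sum of the prior's score and the terms $-\sigma_ta_t\psi'(\zeta_t)/\psi(\zeta_t)$. These are orthogonal, because each of the latter has mean zero given $\theta$ and the past. Hence
\[
\E\|\nabla_\theta\log p\|^2\le\pi^2(d/\delta^2+T)=2\pi^2T .
\]
By Cauchy--Schwarz, $\E\|\hat\theta-\theta\|^2\ge d^2/(2\pi^2T)=d\delta^2/(2\pi^2)$.

\emph{Conclusion.} Let $r=(\E\|\theta\|^2)^{1/2}\le\delta\sqrt d$, and take $\hat\theta=-ra_t$. Then
\[
\|\hat\theta-\theta\|^2\le2r\Delta_t+(\|\theta\|-r)^2,
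\qquad
\E(\|\theta\|-r)^2\le\frac{\Var\|\theta\|^2}{r^2}\le\frac{\E\theta_1^4}{\E\theta_1^2}\le\delta^2 .
\]
Since $d\ge40>4\pi^2$, we get $2r\,\E\Delta_t\ge d\delta^2/(4\pi^2)$. So $\E\Delta_t\ge d/(8\pi^2\sqrt T)$ for every $t$. The average regret is therefore at least $d\sqrt T/(72\pi^2)$, and some fixed sequence has at least this regret.
\end{proof}

\end{document}
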